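# Estimation for additive index models without bounds on the ridge functions

Claude

*Autonomous unpublished manuscript*

Convergence rates for the additive index model are usually stated in terms of the Sobolev norms of the individual ridge functions. These norms can be arbitrarily large when terms with nearby indices cancel. We show that only the smoothness of the sum matters. Throughout, the number $p$ of predictors is fixed and the errors are sub-Gaussian with a known parameter.

For an arbitrary design in the unit cube, we prove an oracle inequality for a least squares estimator that penalizes the Sobolev norm of the sum, of order $m>1/2$, on a slightly larger cube. No upper bound on the number $q$ of terms is needed. For bounded regression functions and a bounded design density, a second estimator adapts to $q$ and to every $m>0$. It attains the rate $\min\{(q/n)^{2m/(2m+1)},n^{-2m/(2m+p)}\}$ under smoothness on the unit cube alone. With uniform design and Gaussian errors, this rate is minimax jointly in $n$ and $q$. We also give a sequence of smooth two-term models on a planar grid for which the estimator of Ruan and Yuan (2010), with $m\ge2$ and any fixed bound $M\ge2$ on the number of terms, misses this rate by a power of $n$ however it is tuned.

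Keywords and phrases: Index model, Metric entropy, Minimax rate, Model selection, Projection pursuit.

## 1. INTRODUCTION

The additive index model, or projection pursuit model (Friedman and Stuetzle, 1981), describes the regression of a response on a predictor $\mathbf x\in\mathbf R^p$ by

$$f(\mathbf x)=h_1(\alpha_1'\mathbf x)+\cdots+h_q(\alpha_q'\mathbf x),\tag{1}$$

where the indices $\alpha_j$, the ridge functions $h_j$ and their number $q$ are unknown. Ruan and Yuan (2010) fix an upper bound $M$ for $q$ and penalize least squares by $J(f)$, the infimum of $\sum_j\|h_j\|$ over representations of $f$ with an intercept and $M$ terms. Here $\|\cdot\|$ is a Sobolev norm of order $m$. With a tuning parameter that depends on the nonconstant true function $f_0$, their Theorem 1 gives the average squared error

$$O_p\big(n^{-2m/(2m+1)}\big)\,J(f_0)^{2/(2m+1)},\tag{2}$$

with an unspecified dependence on $M$.

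Related univariate rates appear in Chen (1991) and Horowitz and Mammen (2007) and, up to logarithms, in Györfi et al. (2002, Chapter 22), Bauer and Kohler (2019) and Schmidt-Hieber (2020). The most general adaptive result we know is that of Baraud and Birgé (2014), whose estimator adapts to the number and the smoothness of the components. All of these rates are expressed through smoothness constants of the components.

Such constants can be far larger than those of $f$. As $t\to0$, the two-term models

$$\frac{h(x_1+tx_2)-h(x_1-tx_2)}{2t}$$

converge to $x_2h'(x_1)$, with all derivatives if $h$ is smooth, while both terms diverge. The same degeneracy is familiar in tensor approximation (de Silva and Lim, 2008). Smoothness of a sum does pass to its locally integrable components in a qualitative sense (Buhmann and Pinkus, 1999), but without a bound that is uniform in the indices.

We prove risk bounds that involve neither the norms of the components nor the angles between the indices. The errors are sub-Gaussian with a known parameter, and constants may depend on $p$.

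Theorem 1 holds for every design in the unit cube and every known $m>1/2$. It replaces $J(f_0)$ in (2) by the Sobolev norm of $f_0$ itself on a slightly larger cube, which is at most a constant times $J(f_0)$ and can be arbitrarily smaller. It also removes $M$, gives the dependence on $q$, and uses a tuning parameter that does not depend on $f_0$. Theorems 2 and 3 treat bounded functions that are smooth on the unit cube alone. For uniform random design and Gaussian errors, they determine the minimax rate for all $m>0$, $n$ and $q$, with no logarithmic gap. Theorem 4 shows, by a planar example, that the penalty $J$ with fixed $M$ does not have the guarantee of Theorem 1.

Several tools come from earlier work. On a ball, projection onto polynomials preserves ridge functions (Logan and Shepp, 1975, for the disk). Maiorov (1999) combined polynomial projections with counts of sign patterns to prove lower bounds for ridge approximation; see also Geuchen et al. (2024). On a cube the projection does not preserve ridge functions. We show that it still maps those with a given index into a small space, using a vertex formula of the kind found in Lawrence (1991). To handle arbitrary designs, we adapt the construction of reproducing filters for shift-invariant spaces in Harchaoui et al. (2018). The passage from entropy to risk follows van de Geer (2000, 2001) and Barron (1991).

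Section 2 contains the upper and lower bounds, and Section 3 comments on computation. Section 4 treats colliding indices, and Section 5 lists what remains open.

## 2. PENALIZED LEAST SQUARES ESTIMATE

Let $p\ge2$ and $I=[0,1]^p$. We observe

$$y_i=f_0(\mathbf x_i)+\epsilon_i,\qquad \mathbf x_i\in I,\quad i=1,\ldots,n,\tag{3}$$

where the errors are independent and $Ee^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all real $s$, with $\sigma>0$ known. Write $\|g\|_n^2=n^{-1}\sum_i g(\mathbf x_i)^2$, and let $\langle\cdot,\cdot\rangle_n$ be the corresponding inner product.

All cubes have sides parallel to the axes. For a cube $D$, let $\|f\|_D$ be the norm of $L_2(D)$, and let $\|f\|_{m,D}$ be the least $H^m(\mathbf R^p)$ norm of an extension of $f$ from $D$. This is a Hilbert norm that increases with $D$ and dominates $\|f\|_D$. The order $m$ need not be an integer.

Let $\mathcal A_q$ be the dense set of matrices $A=(\alpha_1,\ldots,\alpha_q)$ such that each map $v\mapsto\alpha_j'v$ is injective on the vertices of $I$. These matrices have no zero entries, and the same injectivity holds for every cube. Let $V_A$ be the linear space of functions (1) with all $h_j\in C^\infty(\mathbf R)$. It is invariant under translations. Put $\mathcal V_q=\bigcup_{A\in\mathcal A_q}V_A$ and

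$$\mathcal R_q(D)=\{f\in L_2(D): f\text{ is an }L_1(D)\text{ limit of members of }\mathcal V_q\}.$$

Smoothing the $h_j$ and then perturbing the $\alpha_j$ shows that $\mathcal R_q(D)$ contains every square integrable function (1) whose terms are integrable on $D$, whatever its indices. Differences of members of $\mathcal R_q(D)$ lie in $\mathcal R_{2q}(D)$.

Every $f\in\mathcal R_q(D)\cap H^m(D)$ is also an $H^m(D)$ limit of members of $\mathcal V_q$. To see this, take a smooth probability density $\phi$ supported inside $D$, and consider

$$f\mapsto\int f((1-s)\mathbf x+s\mathbf z)\phi(\mathbf z)\,d\mathbf z,\qquad 0<s<1.$$

This operator preserves each $V_A$, is continuous from $L_1(D)$ to $H^m(D)$, and tends strongly to the identity on $H^m(D)$ as $s\to0$.

### 2.1 Arbitrary designs

Fix $m>1/2$ and $a>0$, and let $\Omega=[-a,1+a]^p$. Call a pair $(q,f)$ admissible if $q\ge1$ and $f\in\mathcal R_q(\Omega)\cap H^m(\Omega)$. By Lemma 3 below, such an $f$ has a continuous version on $I$, which we always use. Put $|f|_m=\min_{\mu\in\mathbf R}\|f-\mu\|_{m,\Omega}$ and

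$$\operatorname{pen}(q,f)=\Big(\frac{\sigma^2q}{n}\Big)^{2m/(2m+1)}|f|_m^{2/(2m+1)}+\frac{\sigma^2q\log(eq)}{n}.$$

Let $(\hat q,\hat f)$ minimize, to within $\sigma^2/n$, the criterion

$$\frac1n\sum_{i=1}^n\{y_i-f(\mathbf x_i)\}^2+\lambda\operatorname{pen}(q,f)\tag{4}$$

over admissible pairs. By density and Lemma 3, $\hat f$ can be chosen to have exactly the form (1).

**Theorem 1.** *Let $m>1/2$. There is a constant $\lambda_0=\lambda_0(m,p,a)$ with the following property. For every $\lambda\ge\lambda_0$, every design in $I$, every function $f_0$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$\|\hat f-f_0\|_n^2\le\inf_{(q,f)\text{ admissible}}\Big\{2\|f-f_0\|_n^2+4\lambda\operatorname{pen}(q,f)\Big\}+\frac{3\lambda_0\sigma^2t}{n}.\tag{5}$$

The proof rests on an entropy bound, which we reach through three lemmas. Constants $C,c>0$ may depend on $m$, $p$, $a$ and the cube under discussion, but never on $n$, $q$ or the design.

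Let $\Pi_K$ be the space of polynomials of total degree at most $K\ge1$, and let $Q_K$ be the orthogonal projection of $L_2(D)$ onto $\Pi_K$. We use the Jackson inequality (Canuto and Quarteroni, 1982) and the classical Markov and Nikolskii inequalities:

$$\|f-Q_Kf\|_D\le CK^{-m}\|f\|_{m,D},\tag{6}$$

$$\sup_D\,(|w|+\|\nabla w\|)\le CK^{p+2}\|w\|_D,\qquad w\in\Pi_K.\tag{7}$$

Since (6) holds for every $m>0$, they imply that $Q_{2^k}f\to f$ uniformly on $D$ for smooth $f$.

**Lemma 1.** *For $A\in\mathcal A_q$, the space $Q_KV_A$ has dimension at most $2^p(K+1)q$. Let $P_A$ be the orthogonal projection onto it. For $0<\eta\le1$, the set $\mathcal A_q$ can be split into at most $\exp\{Cq\log(2K/\eta)\}$ classes within which $\|P_A-P_B\|_{\rm op}\le\eta$. Here $C$ depends only on $p$.*

*Proof.* Let $\alpha$ be a column of $A$, and let $b$ be the vector of reciprocals of its entries. Take $H_0=h$ and $H_{k+1}'=H_k$. Repeated integration by parts in each coordinate gives, for $w\in\Pi_K$,

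$$\int_Dw(\mathbf x)h(\alpha'\mathbf x)\,d\mathbf x=b_1\cdots b_p\sum_v s_v\sum_{k=0}^K(-1)^kH_{k+p}(\alpha'v)\sum_{|\beta|=k}b^\beta\partial^\beta w(v).$$

Here $v$ runs over the vertices of $D$, and the sign $s_v$ depends only on $v$. Let $g_{v,k}(b)\in\Pi_K$ represent the functional $w\mapsto\sum_{|\beta|=k}b^\beta\partial^\beta w(v)$.

The points $\alpha'v$ are distinct, so Hermite interpolation for $H_{K+p}$ lets us prescribe the numbers $H_{k+p}(\alpha'v)$ freely. Hence $Q_KV_A$ is exactly the span of the $g_{v,k}(b)$, taken over all columns of $A$. This proves the dimension bound.

Let $N=\dim\Pi_K\le(K+1)^p$. Write these spanning vectors, in an orthonormal basis, as the columns of a matrix $G$, and put $\Gamma=GG'$. The entries of $\Gamma$ are polynomials of degree at most $2K$ in the $pq$ reciprocals of the entries of $A$.

Let $e_r$ be the $r$th elementary symmetric function of the eigenvalues of $\Gamma$, with $e_0=1$. The rank of $\Gamma$ is the largest $r$ with $e_r\ne0$. If $\gamma_1,\ldots,\gamma_r$ are the nonzero eigenvalues, then

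$$e_r(\mathrm{Id}-P_A)=\prod_{i=1}^r(\gamma_i\,\mathrm{Id}-\Gamma)=\sum_{l=0}^re_{r-l}(-\Gamma)^l.$$

Thus, where the rank is $r$, we have $(P_A)_{ij}=U_{rij}/e_r$, and both $U_{rij}$ and $e_r$ are polynomials of degree at most $2KN$.

Classify $A$ by the signs of all the polynomials $e_r$ and $U_{rij}-ue_r$, where $1\le r,i,j\le N$ and $u\in(\eta/N)\mathbf Z\cap[-1,1]$. Within a class the rank is constant and each entry of $P_A$ varies by at most $\eta/N$. Hence $\|P_A-P_B\|_{\rm op}\le\eta$.

There are at most $4N^4/\eta$ polynomials in the list. Any $s$ real polynomials of degree at most $d$ in $k$ variables realize at most $(Cds)^k$ sign vectors in $\{-1,0,1\}^s$, with $C$ absolute (Warren, 1968; Pollack and Roy, 1993). Taking $k=pq$ completes the proof. □

The map $A\mapsto P_A$ need not be uniformly continuous near colliding indices, which is why we partition by signs and not by a grid of indices.

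For the next lemma, put $d(q,K)=qK$ for finite $q$. Also put $\mathcal R_\infty(D)=L_2(D)$ and $d(\infty,K)=K^p$.

**Lemma 2.** *Let $1\le q\le\infty$. Suppose that $\mathcal S\subset\mathcal R_q(D)$ has $L_2(D)$ diameter at most $\delta$, and that $\|f-Q_Kf\|_D\le\delta/8$ on $\mathcal S$. Then $\mathcal S$ can be split into at most $\exp\{C_1d(q,K)\}$ sets of diameter at most $\delta/2$, where $C_1$ depends only on $p$.*

*Proof.* Fix $f_1\in\mathcal S$. The polynomials $Q_K(f-f_1)$, $f\in\mathcal S$, have norm at most $\delta$.

For finite $q$, they lie in the closure of $Q_K\mathcal V_{2q}$, because $Q_K$ is continuous on $L_1(D)$. By Lemma 1 with $\eta=1/32$, each lies within $\delta/16$ of the ball of radius $\delta$ in one of $\exp\{Cq\log(2K)\}$ spaces of dimension at most $CqK$. A volume comparison then covers them by $\exp(C_1qK)$ balls of radius $\delta/8$. For $q=\infty$, apply the volume comparison in $\Pi_K$ itself.

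If the polynomials of $f$ and $g$ lie in the same ball, then $\|f-g\|_D\le\delta/4+2\delta/8=\delta/2$. □

Let $\mathcal G_q=\{f\in\mathcal R_q(\Omega):\|f\|_{m,\Omega}\le1\}$. Apply Lemma 2 successively with $\delta=2,1,1/2,\ldots$ and $K=\lceil C\delta^{-1/m}\rceil$, as (6) permits. Summing a geometric series shows that, for $0<\delta\le1$,

$$\mathcal G_q\text{ is a union of at most }\exp(Cq\delta^{-1/m})\text{ sets of }L_2(\Omega)\text{ diameter at most }\delta.\tag{8}$$

We now pass to the design points. Let $H(\delta,\mathcal S)$ be the logarithm of the least number of $\|\cdot\|_n$ balls of radius $\delta$ that cover $\mathcal S$.

**Lemma 3.** *Let $m>1/2$. Every $f\in\mathcal G_q$ has a continuous version on $I$, with $\sup_I|f|\le C\sqrt q$. For every design in $I$ and every $\delta>0$,*

$$H(\delta,\mathcal G_q)\le Cq\{\delta^{-1/m}+\log(eq)\}.\tag{9}$$

*Proof.* By monotonicity we may take $\delta\le1$. All projections in this proof act on $D=[-a/2,a/2]^p$. For any cube $D'$, define a Hilbert norm by

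$$[g]_{D'}^2=\|g\|_{D'}^2+\delta^2\|g\|_{m,D'}^2.$$

Put $\Delta_0=Q_1$, $\Delta_k=Q_{2^k}-Q_{2^{k-1}}$ for $k\ge1$, and $\rho_k=\min(1,\delta^{-1}2^{-km})$. By (6), $\|\Delta_kg\|_D\le C\rho_k[g]_D$. Let $r\ge0$ be the least integer such that $K=2^r$ satisfies $\sqrt q\,K^{1/2-m}\le\delta$.

*Step 1: a reproducing functional.* For $A\in\mathcal A_q$, let $\pi_{A,k}$ be the orthogonal projection onto $\Delta_kV_A$. Its rank is at most $Cq2^k$ by Lemma 1. Let $\kappa_{A,k}(u)$ be the norm of the functional $g\mapsto(\pi_{A,k}g)(u)$ on $L_2(D)$.

The integral of $\kappa_{A,k}^2$ over $D$ equals that rank, so the average of $\kappa_{A,k}$ is at most $C\sqrt{q2^k}$. Since $m>1/2$, Markov's inequality gives a point $u_A\in D$ at which both

$$\sum_{k\le r}\rho_k\kappa_{A,k}(u_A)\le C\sqrt q\,\delta^{-1/(2m)}\quad\text{and}\quad\sum_{k>r}2^{-km}\kappa_{A,k}(u_A)\le C\delta.$$

Define $\ell_A(g)=\sum_{k\le r}(\pi_{A,k}g)(u_A)$. We have $\pi_{A,k}=\pi_{A,k}\Delta_k$, and $\pi_{A,k}g=\Delta_kg$ for $g\in V_A$. Therefore

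$$|\ell_A(g)|\le C\sqrt q\,\delta^{-1/(2m)}[g]_D\qquad\text{for all }g\in H^m(D),\tag{10}$$

$$\ell_A(g)=(Q_Kg)(u_A),\qquad|g(u_A)-\ell_A(g)|\le C\delta\|g\|_{m,D}\qquad\text{for }g\in V_A.\tag{11}$$

For $f\in V_A$ and $\mathbf x\in I$, apply these bounds with $\delta=1$ to $g=f(\cdot+\mathbf x-u_A)$. Since $D+\mathbf x-u_A\subset\Omega$, we get $|f(\mathbf x)|\le C\sqrt q\|f\|_{m,\Omega}$.

The same bound with $2q$ in place of $q$ applies to differences. Density now proves the first assertion, and shows that it suffices to prove (9) for $\mathcal G_q\cap\mathcal V_q$.

*Step 2: finitely many functionals suffice.* Put $\eta=K^{-p-2}$. By Lemma 1 and a partition of $D$, we can split $\mathcal A_q$ into at most $\exp\{Cq\log(2q/\delta)\}$ classes within which $\|P_A-P_B\|_{\rm op}\le\eta$ and $\|u_A-u_B\|\le\eta$.

Take $A,B$ in one class, $g\in V_B$ and $w=Q_Kg$. Then $\|w-P_Aw\|_D\le\eta\|g\|_D$. Since $\ell_A=\ell_AQ_K$, we have $\ell_A(g)=\ell_A(w)$, and (11) gives $\ell_A(P_Aw)=(P_Aw)(u_A)$. By (7), $\ell_A$ has norm at most $CK^{p+2}$ on $L_2(D)$. Using (7) again,

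$$|w(u_B)-\ell_A(g)|\le|w(u_B)-w(u_A)|+|(w-P_Aw)(u_A)|+|\ell_A(P_Aw-w)|\le C\|g\|_D.$$

Combining this with (11) for $B$ gives

$$|g(u_B)-\ell_A(g)|\le C[g]_D.\tag{12}$$

*Step 3: covering.* Let $\mathcal U_q=\{f\in\mathcal V_q:[f]_\Omega\le3\delta\}$. Fix one representative $A$ of each class, and define

$$T_A:\big(H^m(I+D),[\cdot]_{I+D}\big)\to(\mathbf R^n,\|\cdot\|_n),\qquad(T_Ag)_i=\ell_A\big(g(\cdot+\mathbf x_i)\big).$$

Its squared Hilbert–Schmidt norm is the average of the squared norms of these $n$ functionals. By (10), this is at most $Cq\delta^{-1/m}$.

For a linear map $T$ between Hilbert spaces, Sudakov's inequality (Vershynin, 2018, Section 7.4) bounds the $\delta$-entropy of the image of a ball of radius $R$ by $C(R/\delta)^2\|T\|_{\rm HS}^2$. So the image under $T_A$ of the ball of radius $3\delta$ has $\delta$-entropy at most $Cq\delta^{-1/m}$.

Let $f\in\mathcal U_q\cap V_B$, with $B$ in the class of $A$, and put $g=f(\cdot-u_B)$. Then $[g]_{I+D}\le3\delta$. Applying (12) to $g(\cdot+\mathbf x_i)$ gives $|f(\mathbf x_i)-(T_Ag)_i|\le C\delta$ for every $i$. Taking the union over classes,

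$$H(C\delta,\mathcal U_q)\le Cq\{\delta^{-1/m}+\log(eq)\}.$$

Finally, two members of $\mathcal V_q$ in the same set of (8) differ by a member of $\mathcal U_{2q}$. Multiplying the two covering numbers and rescaling $\delta$ proves (9). □

*Proof of Theorem 1.* Put $\nu=\sigma/\sqrt n$ and $\theta=2m/(2m+1)$. For integers $q\ge1$ and $j,l\ge0$, let $L=2^j\nu$, $R=2^l\nu$ and

$$\mathcal S_{qjl}=\{f-f_0:(q,f)\text{ admissible},\ |f|_m\le L,\ \|f-f_0\|_n\le R\}.$$

Each member is the sum of its empirical mean, which lies in $[-R,R]$, and the empirically centered version of $Lg-f_0$ for some $g\in\mathcal G_q$. Centering is a contraction, so (9) gives

$$H(u,\mathcal S_{qjl})\le\log(CR/u)+Cq\{(L/u)^{1/m}+\log(eq)\},\qquad0<u\le R.$$

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) says that for $s\ge1$, with probability at least $1-2e^{-s}$,

$$\sup_{g\in\mathcal S_{qjl}}|\langle\epsilon,g\rangle_n|\le C\nu\Big\{\int_0^R\sqrt{H(u,\mathcal S_{qjl})}\,du+R\sqrt s\Big\}.$$

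Take $s=t+q+j+l+2$. The exceptional probabilities sum to less than $e^{-t}$. Outside the exceptional events, Young's inequality bounds every supremum by

$$\begin{aligned}&C\nu\Big\{\sqrt q\,L^{1/(2m)}R^{1-1/(2m)}+R\sqrt{q\log(eq)+t+j+l}\Big\}\\&\qquad\le\frac{R^2}{64}+C\Big\{(\nu^2q)^\theta L^{2-2\theta}+\nu^2\big(q\log(eq)+t+j+l\big)\Big\}.\end{aligned}$$

Here $\nu^2j\le C\nu^{2\theta}L^{2-2\theta}$ and $C\nu^2l\le R^2/64+C'\nu^2$.

Given an admissible pair, choose the least $j$ and $l$ with $|f|_m\le L$ and $\|f-f_0\|_n\le R$. Then $L\le\nu+2|f|_m$ and $R^2\le\nu^2+4\|f-f_0\|_n^2$. Hence, for some constant $\lambda_0\ge1$, with probability at least $1-e^{-t}$ all admissible pairs satisfy

$$2|\langle\epsilon,f-f_0\rangle_n|\le\tfrac14\|f-f_0\|_n^2+\lambda_0\{\operatorname{pen}(q,f)+\nu^2t\}.\tag{13}$$

By the definition of $\hat f$,

$$\|\hat f-f_0\|_n^2+\lambda\operatorname{pen}(\hat q,\hat f)\le\|f-f_0\|_n^2+\lambda\operatorname{pen}(q,f)+2\langle\epsilon,\hat f-f\rangle_n+\nu^2.$$

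Apply (13) to both pairs, and use $\lambda\ge\lambda_0\ge1$ and $\nu^2\le\operatorname{pen}(q,f)$. This gives

$$\tfrac34\|\hat f-f_0\|_n^2\le\tfrac54\|f-f_0\|_n^2+3\lambda\operatorname{pen}(q,f)+2\lambda_0\nu^2t,$$

which implies (5). □

To compare (5) with (2), we take the indices in $J$ to be unit vectors and the norms $\|h_j\|$ on $[-\sqrt p,\sqrt p]$, an interval that contains all projections of $I$. Extending each $h_j$ to the line shows that every $M$-term model $f$ has an extension in $\mathcal R_M(\Omega)$ with

$$|f|_m\le CJ(f).\tag{14}$$

So (5) contains the rate (2), and it gives the rate $1/n$ for constant $f_0$ with the same $\lambda$. Section 4 shows that (14) cannot be reversed.

### 2.2 Random designs

For random designs, smoothness is needed only on $I$, and its order may be any unknown positive number. Suppose that the pairs $(\mathbf x_i,\epsilon_i)$ are i.i.d. and that the sub-Gaussian bound holds conditionally on $\mathbf x_i$. Suppose also that the law $P$ of $\mathbf x_i$ has a density on $I$ bounded by $b$. Let $\|\cdot\|_P$ be the norm of $L_2(P)$, and put

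$$r_{n,q}=\min\big\{(q/n)^{2m/(2m+1)},\ n^{-2m/(2m+p)}\big\}.$$

**Theorem 2.** *Under these assumptions, there is a penalized least squares estimator $\tilde f$, whose construction uses only $n$, $p$ and $\sigma$, with the following property. For all $m,L>0$, all $n,q\ge1$, and every $f_0\in\mathcal R_q(I)$ with $|f_0|\le1$ and $\|f_0\|_{m,I}\le L$,*

$$E\|\tilde f-f_0\|_P^2\le C\,r_{n,q},$$

*where $C$ depends only on $m$, $p$, $L$, $\sigma$ and $b$.*

*Proof.* Consider labels $s=(q;K_0,\ldots,K_j)$, where $1\le q\le\infty$, $j\ge0$ and the $K_i$ are positive integers. Put $d_s=\sum_id(q,K_i)$ and

$$\mathcal E_s=\{f\in\mathcal R_q(I):|f|\le1,\ \|f-Q_{K_i}f\|_I\le2^{-i-2}\text{ for }0\le i\le j\}.$$

Applying Lemma 2 with $\delta=2^{1-i}$ for $i=0,\ldots,j$ gives a $2^{-j}$-net $\mathcal N_s\subset\mathcal E_s$ in $L_2(I)$ with at most $e^{C_1d_s}$ members. Let $\mathcal N$ be the disjoint union of these nets, and give each $f\in\mathcal N_s$ the weight $W(f)=(C_1+2)d_s$. Summing geometric series,

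$$\sum_{f\in\mathcal N}e^{-W(f)}\le\sum_se^{-2d_s}\le\frac1{e^2-2}+\sum_{q\ge1}\frac1{e^{2q}-2}<1.$$

Let $\tilde f$ minimize $\|y-f\|_n^2+\lambda W(f)/n$ over $\mathcal N$, with $\lambda=4\sigma^2+2$. A minimizer exists because only finitely many weights lie below any bound.

We now use the argument of Barron (1991). For $f\in\mathcal N$, put $g=f-f_0$ and $Z_i(f)=g(\mathbf x_i)^2-2\epsilon_ig(\mathbf x_i)$. Since $|g|\le2$ and $e^{-u}\le1-u/2$ on $[0,1]$,

$$Ee^{-Z_i(f)/\lambda}\le Ee^{-g(\mathbf x_i)^2/(2\lambda)}\le e^{-\|g\|_P^2/(4\lambda)}.$$

It follows that

$$E\sum_{f\in\mathcal N}\exp\Big\{\frac{n\|f-f_0\|_P^2}{4\lambda}-\frac1\lambda\sum_iZ_i(f)-W(f)\Big\}\le1.$$

Keep only the term $f=\tilde f$, and apply Jensen's inequality and the minimality of $\tilde f$. This gives

$$E\|\tilde f-f_0\|_P^2\le4\inf_{f\in\mathcal N}\{\|f-f_0\|_P^2+\lambda W(f)/n\}.$$

By (6), $f_0\in\mathcal E_s$ for $K_i=\lceil C2^{i/m}\rceil$ and every $j$, whether the first entry of $s$ is $q$ or $\infty$. The risk is therefore at most

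$$C\min_{j\ge0}\Big\{4^{-j}+n^{-1}\min\big(q2^{j/m},2^{jp/m}\big)\Big\}.$$

Take $2^j\asymp n^{m/(2m+p)}$ or, when $q\le n$, $2^j\asymp(n/q)^{m/(2m+1)}$, whichever gives the smaller bound. □

### 2.3 Optimality

**Theorem 3.** *Let $m,L>0$, and let the errors be i.i.d. $N(0,\sigma^2)$, independent of the design. Let $\mathcal C_q$ consist of the sums of $q$ smooth ridge functions with $\|f\|_{m,\Omega}\le L$ and $\sup_I|f|\le1$. There are constants $c>0$ and $n_0$, depending only on $m,p,a,L,\sigma$, such that the following hold, with infima over all estimators.*

*(i) For uniform random design on $I$ and all $n,q\ge1$,*

$$\inf_{\bar f}\sup_{f_0\in\mathcal C_q}E\|\bar f-f_0\|_I^2\ge c\,r_{n,q}.$$

*(ii) For all $n\ge n_0$ and $q\ge1$, there is a fixed design for which the same bound holds in the norm $\|\cdot\|_n$.*

*Proof.* Put

$$q_*=\min\{q,n^{(p-1)/(2m+p)}\},\quad K=\lceil32(n/q_*)^{1/(2m+1)}\rceil,\quad Z=\lfloor q_*^{1/(p-1)}\rfloor,\quad d=KZ^{p-1}.$$

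Then $Z\le K$, $d\ge32$, $dK^{2m}\le Cn$ and $d/n\asymp r_{n,q}$. For integers $K\le k<2K$ and $z=(z_2,\ldots,z_p)\in\{0,\ldots,Z-1\}^{p-1}$, define

$$\varphi_{k,z}(\mathbf x)=\cos\Big\{2\pi k\Big(x_1+\frac2K\sum_{l=2}^pz_lx_l\Big)\Big\}.$$

These $d$ functions use only $Z^{p-1}\le q$ indices.

By Montgomery and Vaughan (1974), if real numbers $\xi_r$ are at mutual distance at least $2$ modulo an integer $N$, then

$$\frac12\sum_r|c_r|^2\le\frac1N\sum_{l=1}^N\Big|\sum_rc_re^{2\pi\mathrm i\xi_rl/N}\Big|^2\le\frac32\sum_r|c_r|^2.$$

Letting $N\to\infty$ gives the same bounds for the integral over $[0,1]$.

Expand the cosines into exponentials. Those with different first frequencies $\pm k$ are orthogonal. For a fixed first frequency, the Gram matrix is a Kronecker product of $p-1$ matrices with eigenvalues in $[1/2,3/2]$. Hence

$$\Big\|\sum c_{k,z}\varphi_{k,z}\Big\|_I^2\asymp\sum c_{k,z}^2.\tag{15}$$

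The same argument applies to the product grid with $4K$ equally spaced points in the first coordinate and $4Z$ in each of the others. This grid has $4^pd\le n$ points when $n\ge n_0$. For part (ii), we distribute the observations over it as evenly as possible, so that (15) also holds for $\|\cdot\|_n$.

For $\omega\in\{-1,1\}^d$, let $f_\omega=c_0n^{-1/2}\sum\omega_{k,z}\varphi_{k,z}$. The upper bound for the exponentials applies to derivatives and to translates of $I$. It bounds the $L_2$ norm of $\partial^\beta f_\omega$ on each translate by $C_\beta c_0K^{|\beta|}\sqrt{d/n}$. Multiplying by a smooth cutoff and interpolating between integer orders gives

$$\|f_\omega\|_{m,\Omega}\le Cc_0K^m\sqrt{d/n}\le Cc_0.$$

The gradient of $f_\omega$ is at most $Cc_0n^{-1/2}dK$, and $I$ has a net of mesh $1/(dK)$ with at most $K^C$ points. Hoeffding's inequality on this net shows that at least half of the vectors $\omega$ satisfy

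$$\sup_I|f_\omega|\le Cc_0\sqrt{(d/n)\log K}\le Cc_0K^{-m}\sqrt{\log K}\le Cc_0.$$

For small $c_0$, all these $f_\omega$ belong to $\mathcal C_q$.

A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. We can therefore select at least $e^{d/8}/2\ge e^{d/16}$ of these vectors at mutual distance more than $d/4$. By (15), the corresponding functions have squared distances at least $cc_0^2d/n$. The Kullback–Leibler divergences between the laws of the data are at most $Cc_0^2d/\sigma^2$.

For small $c_0$, Fano's inequality shows that every test among them has maximal error probability at least $1/2$. Thus the minimax risk is at least a constant times $d/n$. □

Theorem 2 is therefore sharp for all $n$ and $q$. The rate meets the $p$-dimensional rate of Stone (1982) when $q\asymp n^{(p-1)/(2m+p)}$. For $q$ up to this order and fixed $L$ and $\sigma$, the bound (5) over $\mathcal C_q$ is of order $(q/n)^{2m/(2m+1)}$. In that range Theorem 1 is also optimal, as a bound valid for all designs.

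## 3. COMPUTATION

With $\theta=2m/(2m+1)$, the inequality between arithmetic and geometric means gives

$$|f|_m^{2-2\theta}=\inf_{\tau>0}\big\{(1-\theta)\tau^{-\theta}|f|_m^2+\theta\tau^{1-\theta}\big\}.$$

For fixed $q$, $A$ and $\tau$, criterion (4) is therefore quadratic in the ridge functions, as in the algorithm of Ruan and Yuan (2010). The difference is that $|f|_m^2$ contains cross products between components, so that large terms which cancel are not penalized. Since $\operatorname{pen}(q,f)\ge\sigma^2q/n$, comparison with a constant fit leaves only finitely many values of $q$ to examine.

The minimization over $A$ is not convex. Theorem 1 concerns global minimizers up to the stated tolerance, and we do not claim that alternating minimization finds one. The estimator of Theorem 2 is a theoretical construction.

## 4. EXAMPLES

### 4.1 Varying coefficient models

For smooth $g_k$ and any vectors $\alpha,\beta$, the function

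$$\sum_{k=0}^{q-1}(\beta'\mathbf x)^kg_k(\alpha'\mathbf x)$$

belongs to $\mathcal R_q(\Omega)$. Indeed, if $G_k^{(k)}=g_k$, then its $k$th term is the $k$th derivative of $s\mapsto G_k((\alpha+s\beta)'\mathbf x)$ at zero. All these derivatives are limits of finite differences at the same $q$ nodes $0,t,\ldots,(q-1)t$. The classes of Section 2 thus contain these interaction models together with the additive index models that approach them.

### 4.2 Two colliding indices

Let $p=2$, and fix integers $m\ge2$ and $M\ge2$. Take $n=N^2$, the design $\{1/N,\ldots,1\}^2$ and standard normal errors. Define

$$f_t(\mathbf x)=\frac{(x_1+tx_2)^{M+1}-(x_1-tx_2)^{M+1}}{2(M+1)t},\qquad f_*(\mathbf x)=x_1^Mx_2,$$

for $0<t\le1$. The coefficients of $f_t-f_*$ are $O(t^2)$, so $|f_t|_m$ is bounded. Theorem 1 gives the rate $n^{-2m/(2m+1)}$ uniformly in $t$. The estimator of Ruan and Yuan does not achieve this, although every $f_t$ lies in its model.

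**Theorem 4.** *In this setting, let the true function be $f_0=f_{1/n}$. There is $\gamma=\gamma(m,M)>0$ such that the following holds with probability tending to one. For every $\lambda>0$, every minimizer $\check f$ of $\|y-f\|_n^2+\lambda J(f)$ over models with an intercept and $M$ terms satisfies*

$$\|\check f-f_0\|_n^2>n^{2\gamma}\,n^{-2m/(2m+1)}.$$

*Proof.* Constants may now depend on $M$. Let $\rho(R)$ be the distance, in the Euclidean norm of coefficients, from $f_*$ to the compact set of forms

$$\sum_{j\le M}c_j(\alpha_j'\mathbf x)^{M+1},\qquad\|\alpha_j\|=1,\quad\sum_j|c_j|\le R.$$

We claim that $\rho(R)>0$. Otherwise $f_*$ is annihilated by a product of $r\le M$ pairwise nonproportional directional derivatives. But a homogeneous operator of order $1\le r\le M$ that annihilates $x_1^Mx_2$ has no term $\partial_1^r$ or $\partial_1^{r-1}\partial_2$. It is then divisible by $\partial_2^2$, a contradiction.

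The forms $f_t$ show that $\rho(R)=O(R^{-2})$. The function $\rho$ is semialgebraic, and a positive semialgebraic function is asymptotic at infinity to a constant times a power (Basu, Pollack and Roy, 2006, Chapter 3). Thus, for some $\kappa\ge2$,

$$\rho(R)\asymp(1+R)^{-\kappa},\qquad R\ge0.\tag{16}$$

Put $\zeta=9/(50\kappa)$, fix $0<\gamma<\zeta/(2m+1)$, and let $\delta=n^{\gamma-m/(2m+1)}$. Then $n^{-1/2}\le\delta\le n^{-3/10}$. Suppose that $\|\check f-f_0\|_n\le\delta$, and write $J=J(\check f)$. We derive a contradiction for large $n$ on two events that do not depend on $\lambda$.

*Step 1: $J$ is large.* Fix a smooth probability density $\phi$ supported inside $I$, and define

$$\Lambda g=(-1)^{M+1}\sum_{|\beta|=M+1}\frac{\mathbf x^\beta}{\beta!}\int g\,\partial^\beta\phi.$$

By integration by parts, $\Lambda$ fixes forms of degree $M+1$ and annihilates constants. For a unit vector $\alpha$, it maps $h(\alpha'\mathbf x)$ to a multiple of $(\alpha'\mathbf x)^{M+1}$, with coefficient at most $C\|h\|$ in absolute value. Hence $\rho(CJ)\le\|\Lambda(\check f-f_*)\|$.

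For a periodic function $G\in H^2$, the grid average and the integral differ by at most

$$\sum_{l\in\mathbf Z^2\setminus\{0\}}|\widehat G(Nl)|\le Cn^{-1}\|G\|_{H^2}.$$

Apply this to $G=(\check f-f_*)\partial^\beta\phi$. Its $H^2$ norm is at most $C(1+J)$, because $m\ge2$ and the bound $\|\check f\|_n\le C$ controls the intercept. With (16), we obtain

$$c(1+J)^{-\kappa}\le C\delta+C(1+J)/n.$$

If $1+J\le\delta^{-1/\kappa}$, the last term is at most $C\delta$. In either case, for large $n$,

$$J\ge c\delta^{-1/\kappa}\ge cn^{3/(10\kappa)}.\tag{17}$$

*Step 2: $\lambda$ is small.* By (16) and (17), there is an $M$-term form $f^\circ$ with $J(f^\circ)\le J/2$ and $\|f^\circ-f_0\|_n\le C\delta$. Compare the criterion at $\check f$ and $f^\circ$. On the event (13) with $t=\log n$, inequality (14) gives

$$\frac{\lambda J}{2}\le\|f^\circ-f_0\|_n^2+2\langle\epsilon,\check f-f^\circ\rangle_n\le C\delta^2J^{2/(2m+1)}.$$

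Since $m\ge2$, it follows from (17) that

$$\lambda\le C\delta^2J^{-3/5}\le C\delta^2n^{-\zeta}.\tag{18}$$

*Step 3: such a $\lambda$ overfits.* Let $K=\lceil16n\delta^2\rceil$, which is less than $N/2$ for large $n$. For each unit vector $\alpha$, the functions

$$\sqrt2\cos(2\pi k\,\alpha'\mathbf x/\|\alpha\|_\infty),\qquad1\le k\le K,$$

are orthonormal on the grid, as one sees by summing over a coordinate in which $\alpha$ has its largest absolute value. Let $S_\alpha$ be the empirical projection onto their span.

The variable $n\|S_\alpha\epsilon\|_n^2$ has the $\chi^2_K$ law, so it is below $K/2$ with probability at most $e^{-K/16}$. The basis functions are Lipschitz in $\alpha$ with constant $CK$, and $K$ grows as a power of $n$. Take a union bound over a net of mesh $n^{-2}$ on the circle, and intersect with the event $\|\epsilon\|_n\le2$. With probability tending to one,

$$\inf_\alpha\|S_\alpha\epsilon\|_n\ge\tfrac12\sqrt{K/n}\ge2\delta.$$

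Choose a representation of $\check f$ with $\sum_j\|h_j\|\le J+1$, let $\alpha$ be one of its indices, and put $g=S_\alpha(y-\check f)$. Then $\|g\|_n\ge\delta$.

Adding $g$ to $\check f$ requires no new index. It lowers the mean squared residual by $\|g\|_n^2$, and Parseval's identity gives $J(\check f+g)\le J+1+CK^m\|g\|_n$. By the minimality of $\check f$,

$$\lambda\ge\frac{\|g\|_n^2}{1+CK^m\|g\|_n}\ge\frac{\delta^2}{1+CK^m\delta}\ge c\delta^2n^{-(2m+1)\gamma}.$$

This contradicts (18) for large $n$. □

Theorem 4 is consistent with (2). Applying $\Lambda$ to $f_t$ gives $\rho(CJ(f_t))\le Ct^2$, so $J(f_t)\to\infty$ as $t\to0$, while $|f_t|_m$ stays bounded.

## 5. CONCLUSION

Under the assumptions of Section 2, the difficulty of estimating an additive index model is governed by the number of terms and the smoothness of their sum. Neither bounds on the ridge functions nor separation of the indices is needed. Penalizing the components separately, with a fixed number of terms, can cost a power of $n$.

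We have kept $p$ fixed and have studied estimation of the regression function only. The dependence of the constants on $p$, the behavior of $\hat q$, and provably efficient minimization of (4) are left open.
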